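# Mixed M-Estimators and Conditional Risk Measures: Adaptation to Any Error Distribution at Constant Cost for Bounded Predictors

Claude

*Autonomous unpublished manuscript*

Conditional risk measures in linear regression can be estimated by least squares, by quantile regression, or by mixing convex M-estimators. Which method is best depends on the unknown error distribution. We construct one slope estimator that competes with all of them in finite samples. The errors are independent and identically distributed (iid) and otherwise arbitrary. For bounded iid predictors with nonsingular covariance, the estimator needs only a constant multiple of the sample size $n$ used by the best mixed M-estimator tailored to the error distribution. This holds at every accuracy and every failure probability between $\exp(-n)$ and a small constant, and the constants depend only on the law of the predictors. The comparison rests on matching exponential bounds, expressed by an explicit series in the Value-at-Risk curve of the errors. If accuracy is measured by an interquantile range of the errors in the fitted values, the upper bound holds for every design and dimension, without logarithmic factors. We do not give an efficient algorithm.

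*Key words:* Value-at-Risk, conditional risk measures, linear regression, mixed M-estimators, adaptive estimation, rank tests, finite sample inference

## 1. Introduction

To report the risk of an asset under given market conditions, an analyst must first estimate how the asset responds to those conditions. The choice of regression method can matter greatly. Least squares suits normal errors, while median regression tolerates heavy tails. Extreme quantiles can give a faster rate of convergence when the errors are bounded. The analyst rarely knows which case applies.

We work with the model
$$Y_i=\beta^{*\top}X_i+\varepsilon_i,\qquad i=1,\dots,N, \tag{1}$$
where $X_i\in\mathbb R^k$. The errors are iid with cumulative distribution function $F$ and are independent of the predictors. The intercept is absorbed in $F$, and no condition is placed on $F$. For a law invariant, translation equivariant risk measure $\rho$ that is finite at $F$,
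$$\rho(Y|x)=\beta^{*\top}x+\rho(F).$$
Thus the slopes determine how every such measure, including Value-at-Risk and Average Value-at-Risk, varies with $x$.

Chun, Shapiro and Uryasev (2011) compared an estimator based on least squares residuals with estimators obtained by mixing convex error functions, a construction of Rockafellar et al. (2008). They asked which is more efficient, and studied this through asymptotic variances and simulations. We consider the general form of their question. How accurate is the best mixed M-estimator for a given $F$ and $N$, and what does it cost not to know $F$?

Both answers involve a series $I_F(h)$, defined in (4). Suppose that the predictors are iid and bounded, with nonsingular covariance, and that $I_F(h)+1/N$ is below a small constant. Then every mixed M-estimator misses $\beta^*$ by more than $h$ with probability at least $\exp\{-C(1+NI_F(h))\}$. One estimator, which uses neither $F$ nor $h$, does so with probability at most $C\exp\{-NI_F(h)/C\}$. Consequently, not knowing $F$ costs only a constant factor in the sample size.

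Adaptation to an unknown error distribution has a long history. Stone (1975) and Bickel (1982) obtained asymptotic efficiency for a fixed density with finite Fisher information. Closest to our question is the work of Feng et al. (2024), who learn the convex loss with the smallest asymptotic variance, for a fixed and regular error density. Bean et al. (2013) found the best convex loss for known log-concave errors, Gaussian predictors and $k$ proportional to $N$. Bellec and Koriyama (2023) tune a loss from the data in that regime.

There are also several finite sample results. Gupta et al. (2023) attain a smoothed Fisher information bound for symmetric location families. Kao et al. (2024) select among $\ell_q$ losses for symmetric errors and obtain fast rates up to logarithmic factors. The estimators of Baraud et al. (2017) adapt over specified families of error densities, also up to logarithmic factors. Compton and Valiant (2025) show that the two-point testing rate for location is nearly attainable for certain symmetric log-concave mixtures, but not for all symmetric unimodal laws. Their negative result is a reason to restrict the class of competitors when $F$ is arbitrary. Compton and Schramm (2026) study adaptive and heteroskedastic regression, and prove a barrier to exact recovery by convex losses in a planted model.

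Our results give up the sharp constants of the asymptotic theory. In return they hold uniformly over all error distributions and lose no logarithm, even with a single predictor.

Section 2 describes the estimators, and Section 3 states the results. Examples follow in Section 4 and concluding remarks in Section 5. The main proofs are in the appendices.

## 2. Estimation Procedures

We write $e_i(\beta)=Y_i-\beta^\top X_i$ for the residuals and $\|\cdot\|$ for the Euclidean norm.

### 2.1. Mixed M-Estimators

Let $\psi_1,\dots,\psi_r:\mathbb R\to\mathbb R$ be convex functions, each with a unique minimizer. A *mixed M-estimator* $\check\beta$ is the slope part of any solution of
$$\min_{\beta,\tau}\ \sum_{i=1}^N\sum_{j=1}^r\psi_j\big(e_i(\beta)-\tau_j\big). \tag{2}$$
The formulation in Chun et al. (2011), with an intercept and one linear constraint on $\tau$, gives the same slopes. The number $r$ and the functions $\psi_j$ are nonrandom. They may depend on $F$, $N$, the law of the predictors and the desired accuracy.

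The case $r=1$ includes least squares, Huber and $\ell_q$ regression. Positive multiples of the functions
$$\psi^{\alpha}(t)=\alpha[t]_++(1-\alpha)[-t]_+$$
give mixed quantile estimators with arbitrary levels and weights. These include the rank estimators of Jaeckel (1972) and the Chebyshev fit.

### 2.2. The Adaptive Estimator

We test whether the ranks of the residuals look independent of the predictors, and then invert the test.

For $u\in\mathbb R^k$, order the observations by $u^\top X_i$, breaking ties by the index $i$. Let $\mathcal H$ consist of all initial segments of all these orderings. Each segment is cut from the points $(X_i,i)\in\mathbb R^{k+1}$ by a half-space. Hence the Vapnik–Chervonenkis (VC) dimension of $\mathcal H$ is at most $V:=k+2$.

Let $e\in\mathbb R^N$ have order statistics $e_{(1)}\le\dots\le e_{(N)}$. A *ranking* of $e$ is a permutation $R$ such that $e_i<e_{i'}$ implies $R_i<R_{i'}$. Put
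$$W_H(m)=\#\{i\in H:R_i\le m\}-m|H|/N.$$

Fix an integer $K\ge V$ and let $m_l=Kl^4$. For each $l$ with $m_{l+1}\le N$ define
$$q_l=m_{l+1}-m_l,\qquad L_l=e_{(m_{l+1})}-e_{(m_l)},\qquad \gamma_l=\frac{q_l}{L_l\sqrt{m_l}}.$$
So $\gamma_l$ is a standardized histogram estimate of the residual density near rank $m_l$. For $j\ge2$, let $\Lambda_j$ be the set of these $l$ with $2^j\le l<2^{j+1}$, and put
$$\Gamma_j=\Big(\sum_{l\in\Lambda_j}\gamma_l^{\,j}\Big)^{1/j},\qquad w_l=\frac{\gamma_l^{\,j-1}}{\Gamma_j^{\,j-2}}\quad(l\in\Lambda_j),\qquad S_J^2=\sum_{j\ge J}\Gamma_j^2. \tag{3}$$
The weights favor the largest densities in each block, but vary smoothly with them.

Let $C_0\ge1$ be the absolute constant of Lemma 2 below. The pair $(e,R)$ *passes at level $K$* if the following conditions hold for all $H\in\mathcal H$.

**(T1)** For all $0\le m<m'\le N$,
$$|W_H(m')-W_H(m)|\le C_0\sqrt{(m'-m)\,(K+\log(m'+1))}.$$

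**(T2)** For every $J\ge2$ such that $L_l>0$ for all $l\ge2^J$,
$$\Big|\sum_{l\ge2^J}w_l\,\frac{W_H(m_l)}{\sqrt{m_l}}\Big|\le C_0\sqrt{K+J}\;S_J.$$

Condition (T1) scans all intervals of ranks. Condition (T2) tests a mixed quantile score whose weights come from the data.

Let $R(\beta)$ be the ranking of $e(\beta)$, with ties broken by one auxiliary uniformly random ordering of the observations. Let $\mathcal C_K$ be the set of $\beta$ for which both $(e(\beta),R(\beta))$ and $(-e(\beta),N+1-R(\beta))$ pass at level $K$.

**Adaptive estimator of $\beta^*$.** Let $\hat K\ge V$ be the smallest integer for which $\bigcap_{K\ge\hat K}\mathcal C_K$ is nonempty. Take $\hat\beta$ to be any point of this intersection.

Since $\mathcal C_K=\mathbb R^k$ for $K\ge N$, the estimator exists. The sets are semialgebraic in $\beta$ and the data, so the point can be chosen measurably.

Several ingredients are familiar. Choosing rank scores from order statistics goes back to Hájek (1962) and Hogg et al. (1975). Multiscale rank tests appear in Dümbgen (2002), and half-space counts in the regression depth of Rousseeuw and Hubert (1999). Intersecting confidence sets follows Lepskii (1990) and Devroye et al. (2016). The new step is Lemma 3. It shows that, once (T1) holds, a coarse histogram supplies adequate weights even if $F$ has atoms or narrow peaks.

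## 3. Finite Sample Statistical Inference

Let $Q(u)=\mathsf{V@R}_u(\varepsilon)=F^{-1}(u)$, and let $U$ be uniform on $(0,1)$. For $h\ge0$ and $j\ge1$ put
$$\kappa_j^-(h)=\sup_b\Pr\{U<2^{-j},\ b\le Q(U)\le b+h\}.$$
Define $\kappa_j^+(h)$ in the same way with $U>1-2^{-j}$. These are the largest masses that an interval of length $h$ can take from a tail of probability $2^{-j}$. Set
$$I_F(h)=\sum_{j\ge1}2^j\big\{\kappa_j^-(h)^2+\kappa_j^+(h)^2\big\}. \tag{4}$$
The function $I_F$ is nondecreasing and at most 2. Covering a long interval by short ones gives
$$I_F(\lambda h)\le\lceil\lambda\rceil^2I_F(h),\qquad\lambda>0. \tag{5}$$

### 3.1. Inference for an Arbitrary Design

Without conditions on the design, the slopes need not be identified, so we measure accuracy through fitted values. For $\Delta\in\mathbb R^k$, let $v_{(1)}\le\dots\le v_{(N)}$ be the ordered values of $\Delta^\top X_i$. For $p\in(0,1/2)$ define the interquantile range
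$$s_p(\Delta)=v_{(N+1-\lceil pN\rceil)}-v_{(\lceil pN\rceil)}.$$

**THEOREM 1.** *For each $p\in(0,1/2)$ there is a constant $C_p$, depending only on $p$, such that the following holds for all $N$ and $k$, all deterministic $X_1,\dots,X_N$, all $F$ and all $h\ge0$.*

*(i) For every integer $K\ge k+2$, we have $\Pr\{\beta^*\in\mathcal C_K\}\ge1-\exp(-K)$. If $NI_F(h)>C_pK$, then with probability at least $1-9\exp(-K)$ every $\beta\in\mathcal C_K$ satisfies $s_p(\beta-\beta^*)\le h$.*

*(ii) The adaptive estimator satisfies*
$$\Pr\{s_p(\hat\beta-\beta^*)>h\}\le\exp\{k+5-NI_F(h)/C_p\}.$$

The proof is in Appendix A.

**Remark 1.** The proof uses linearity only to bound the VC dimension. Suppose that the regression function lies in any known class, and build $\mathcal H$ from the orderings induced by differences of two members of that class. If this family has VC dimension at most $V$, where $V\ge1$, then Theorem 1 holds with $V$ in place of $k+2$, subject to measurability. For linear models with at most $s$ nonzero slopes, one can take $V$ of order $s\{1+\log(k/s)\}$.

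### 3.2. Comparison with Mixed M-Estimators

The comparison uses the following condition.

**(D)** The predictors are iid and bounded, and their covariance matrix is nonsingular.

Discrete predictors are allowed.

**THEOREM 2.** *Under (D) there is a constant $C\ge1$, depending only on the law of the predictors, such that the following holds for all $F$, $N$ and $h\ge0$.*

*(i) If $1+NI_F(h)\le N/C$, then every mixed M-estimator satisfies*
$$\Pr\{\|\check\beta-\beta^*\|>h\}\ge\exp\{-C(1+NI_F(h))\}.$$

*(ii) Some M-estimator, with a piecewise linear convex loss tailored to $F$ and $h$, satisfies*
$$\Pr\{\|\check\beta-\beta^*\|>h\}\le C\exp\{-NI_F(h)/C\}.$$

*(iii) The adaptive estimator $\hat\beta$ also satisfies the bound in (ii).*

Part (i) is proved in Appendix B, and parts (ii) and (iii) in Appendix C. Our main conclusion follows from them.

**THEOREM 3.** *Under (D) there are constants $C'$ and $\delta_0>0$, depending only on the law of the predictors, with the following property. Let $F$, $n$ and $h\ge0$ be arbitrary, and let $\exp(-n)\le\delta\le\delta_0$. Suppose that some mixed M-estimator based on $n$ observations satisfies $\Pr\{\|\check\beta-\beta^*\|>h\}\le\delta$. Then the adaptive estimator based on any $N\ge C'n$ observations satisfies $\Pr\{\|\hat\beta-\beta^*\|>h\}\le\delta$.*

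*Proof.* Take $C$ from Theorem 2, and put $\delta_0=\exp(-2C)$. Either $1+nI_F(h)>n/C$, or Theorem 2(i) applies. In both cases $1+nI_F(h)\ge C^{-1}\log(1/\delta)$, and hence
$$nI_F(h)\ge(2C)^{-1}\log(1/\delta). \tag{6}$$
For $N\ge4C^2n$, Theorem 2(iii) bounds the failure probability by $C\delta^2\le\delta$. $\square$

### 3.3. Estimation of Conditional Risk Measures

Let $\rho$ be law invariant, monotone and translation equivariant, with $\rho(F)$ finite. Write $\hat F_e$ and $\hat F_\varepsilon$ for the empirical distributions of $e(\hat\beta)$ and of the errors. We apply the residual method of Chun et al. (2011) with the new slopes:
$$\hat\rho(x)=\hat\beta^\top x+\rho(\hat F_e).$$

**COROLLARY 1.** *Assume (D), let $\mathcal X$ be the support of the predictors, and let $\exp(-n)\le\delta\le\delta_0$. Consider an estimator $\check\beta_0+\check\beta^\top x$ based on $n$ observations, with a mixed M-estimator as slope and any intercept. Suppose that, with probability at least $1-\delta$, it is within $h$ of $\rho(Y|x)$ on all of $\mathcal X$. Then for $N\ge C''n$, with probability at least $1-\delta$,*
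$$\sup_{x\in\mathcal X}|\hat\rho(x)-\rho(Y|x)|\le h+|\rho(\hat F_\varepsilon)-\rho(F)|.$$
*The constant $C''$ depends only on the law of the predictors.*

*Proof.* On the event in the hypothesis, $(\check\beta-\beta^*)^\top x$ has variance at most $h^2$ under the law of the predictors. So $\|\check\beta-\beta^*\|$ is at most a constant times $h$. By (6), (5) and Theorem 2(iii), a suitable $C''$ gives $\|\hat\beta-\beta^*\|\le h/\operatorname{diam}\mathcal X$ with probability at least $1-\delta$. In that case the numbers $\hat\beta^\top x+e_i(\hat\beta)$ and $\beta^{*\top}x+\varepsilon_i$ differ by at most $h$ for every $i$ and every $x\in\mathcal X$. Monotonicity and translation equivariance give the claim. $\square$

The last term in the bound is the error that the residual method would make with known slopes.

## 4. Illustrative Examples

Table 1 gives the order of $I_F(h)$ as $h\downarrow0$, and the resulting bound on $\|\hat\beta-\beta^*\|$ under (D) at a fixed confidence level.

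**Table 1.** Rates attained by the same estimator

| Error distribution | $I_F(h)$ | Rate |
|---|---|---|
| Normal or Cauchy | $h^2$ | $N^{-1/2}$ |
| Gamma with shape 2 | $h^2\log(1/h)$ | $(N\log N)^{-1/2}$ |
| Gamma with shape $a<2$ | $h^a$ | $N^{-1/a}$ |
| Uniform | $h$ | $N^{-1}$ |

The second row shows why a logarithmic price might have been expected. There $\kappa_j^-(h)$ has order $\min(2^{-j},h2^{-j/2})$, so the series (4) has of the order of $\log(1/h)$ comparable terms. At the attainable accuracy, no single term carries a detectable signal. Condition (T2) combines the terms without paying for a search over the weights.

As a further example, let $F$ put mass $\pi\le1/2$ at zero and be standard normal otherwise. Then $I_F(0)=\pi^2$. Theorem 1 gives $s_p(\hat\beta-\beta^*)=0$ with high probability once the expected number $N\pi$ of noiseless observations exceeds a large multiple of $\sqrt{Nk}$. This is the order of the barrier for convex losses in Compton and Schramm (2026, Theorem 4.6).

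## 5. Conclusions

For bounded iid predictors with nonsingular covariance, and in the range covered by Theorem 2, the series (4) determines the performance of the best mixed M-estimator up to constants. One estimator attains that performance for all error distributions. Up to a constant factor in sample size, the slopes can therefore be estimated without choosing among least squares, quantile and mixed quantile regression.

The result has limits. The competitors are the estimators (2), and we do not claim optimality among all estimators that know $F$. The constants in Theorems 2 and 3 may depend on $k$ through the law of the predictors, although the constant in Theorem 1 does not. We have not optimized any of them. Finally, computing $\hat\beta$ is a nonconvex problem, and it would be useful to obtain the same guarantee from a short sequence of linear programs.

## Appendix A: Proof of Theorem 1

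Throughout the appendices, $C$ and $c$ denote positive constants that may change from line to line.

We first record three properties of the weights (3). If $w$ and $w^*$ correspond to positive vectors $\gamma$ and $\gamma^*$, then
$$\sum_{\Lambda_j}w_l\gamma_l=\Gamma_j^2,\qquad\sum_{\Lambda_j}w_l\le2\Gamma_j,\qquad\sum_{\Lambda_j}|w_l-w_l^*|\le4j\max_{\Lambda_j}|\gamma_l-\gamma_l^*|. \tag{7}$$
Indeed, on $\Lambda_j$ the vector $w$ is the gradient of the convex function $\frac12\|\gamma\|_j^2$, and $\|w\|_{j/(j-1)}=\Gamma_j$. By Hölder's inequality, the Hessian form of this function at a direction $x$ is at most $(j-1)\|x\|_j^2$. So the gradient is $(j-1)$-Lipschitz from $\ell_j$ to $\ell_{j/(j-1)}$. Finally, $|\Lambda_j|\le2^j$ gives $\|x\|_j\le2\|x\|_\infty$ and $\|x\|_1\le2\|x\|_{j/(j-1)}$.

**LEMMA 1.** *Let $R$ be a uniformly random permutation, let $a\in\mathbb R^N$, and put $f_H(i)=\mathbb 1_H(i)-|H|/N$. There is an absolute constant $C$ such that, for $x\ge0$,*
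$$\Pr\Big\{\max_{H\in\mathcal H}\Big|\sum_ia_{R_i}f_H(i)\Big|>C\|a\|\sqrt{V+x}\Big\}\le\exp(-x).$$

*Proof.* Assume $N\ge2$ and let $\pi=R^{-1}$. After splitting $a$ into at most three pieces, we may suppose that it is supported on a set $A$ with $|A|\le N/2$. Choose an injection $m\mapsto m'$ from $A$ into its complement. Define $b\in\mathbb R^A$ by
$$a_m=b_m+(N-|A|)^{-1}\sum_{l\in A}b_l.$$
The matrix of this system dominates the identity, so $\|b\|\le\|a\|$. Since $f_H$ sums to zero,
$$\sum_{m\in A}a_mf_H(\pi(m))=\mathbb E\Big[\sum_{m\in A}b_m\{\mathbb 1_H(\pi(m))-\mathbb 1_H(\pi(m'))\}\ \Big|\ \pi|_A\Big].$$

Exchanging $\pi(m)$ and $\pi(m')$ preserves the law of $\pi$. We may therefore insert independent random signs in the inner sum without changing its joint law over $H$. Let $Z$ be the maximum over $H$ of the absolute value of the signed sum.

Given $\pi$, Dudley's entropy bound and the uniform covering bound for VC classes give $\mathbb EZ\le C\|b\|\sqrt V$ (van der Vaart and Wellner 1996, Corollary 2.2.8 and Theorem 2.6.4). Changing one sign changes $Z$ by at most $2|b_m|$. The bounded differences inequality then gives
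$$\mathbb E\exp(\lambda Z)\le\exp\big(C\lambda\|b\|\sqrt V+C\lambda^2\|b\|^2\big),\qquad\lambda\ge0.$$
By Jensen's inequality the original maximum obeys the same bound, and Markov's inequality finishes the proof. $\square$

**LEMMA 2.** *If $C_0$ is a sufficiently large absolute constant, then $\Pr\{\beta^*\notin\mathcal C_K\}\le\exp(-K)$ for all $K\ge V$.*

*Proof.* The ranking $R(\beta^*)$ is uniform and independent of the ordered errors. We condition on the latter, which fixes the weights.

For (T1), apply Lemma 1 to the indicator of $(m,m']$ with $x=K+2+3\log(m'+1)$.

For (T2), apply it with $x=K+2+J$ to $a_m=\sum_{l\ge2^J}w_lm_l^{-1/2}\mathbb 1\{m\le m_l\}$. By (7),
$$\|a\|^2=\sum_{l,l'\ge2^J}w_lw_{l'}\Big(\frac{\min(l,l')}{\max(l,l')}\Big)^2\le C\sum_{j,j'\ge J}4^{-|j-j'|}\Gamma_j\Gamma_{j'}\le CS_J^2.$$
The failure probabilities, summed over $m,m',J$ and both signs of the residuals, total at most $\exp(-K)$. $\square$

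The next lemma is deterministic. Let $d(m)$ be the largest number of the $\lfloor m\rfloor$ smallest errors that lie in one closed interval of length $h$. Put $N_\nu=2^{-\nu}N$.

**LEMMA 3.** *Let $e_i=\varepsilon_i+\Delta^\top X_i$. Suppose that $(\varepsilon,R^*)$ and $(e,R)$ both pass at level $K$, and that $s_p(\Delta)>h$. Then, with $C$ depending only on $p$,*
$$\sum_{\nu\ge1:\ N_\nu\ge K}\frac{d(3N_\nu/2)^2}{N_\nu}\le CK.$$

*Proof.* All constants in this proof depend only on $p$. Since $d(m)\le m$, we may assume $N\ge4/p$.

Put $n=\lfloor pN/2\rfloor$ and order the observations by $v_i=\Delta^\top X_i$, breaking ties by index. Let $B^-$ be the first $n$ observations and $A^-$ the next $n$. Let $B^+$ be the last $n$ and $A^+$ the preceding $n$.

Adding a constant to $e$ does not affect the tests, so we shift $v$ to make $\min_{A^-}v_i=0$. Put $T=\max_{A^+}v_i$. Then
$$v_i\le0\text{ on }B^-,\qquad0\le v_i\le T\text{ on }A^\pm,\qquad v_i\ge T\text{ on }B^+,\qquad\min_{A^+}v_i-\max_{A^-}v_i>h.$$
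In particular $T>h\ge0$. Write $\bar v_A$ for the mean of $v$ over $A$, and let $t=\bar v_{A^+}-\bar v_{A^-}>0$.

For each of the four groups put $G_A(m)=(N/n)\#\{i\in A:R_i\le m\}$, and define $G_A^*$ from $R^*$ in the same way. Each group is a difference of two nested members of $\mathcal H$. So (T1) gives
$$|G_A(m')-G_A(m)-(m'-m)|\le C\sqrt{(m'-m)(K+\log(m'+1))}, \tag{8}$$
and the same bound holds for $G_A^*$. Finally, set
$$y=G_{A^-}-G_{A^+},\qquad z=G^*_{A^-}-G^*_{A^+}.$$

*Step 1: ranks move little.* Let $\sigma(m)=\sqrt{(m+K)(K+\log(m+1))}$. Write $m\approx m'$ if $|m-m'|\le C\sigma(\min(m,m'))$. We have $\sigma(m)/m\to0$ as $m/K\to\infty$, uniformly in $K\ge1$. Also $\sigma(C(m+K))=O(\sigma(m))$. Hence
$$m-C\sigma(m)\le m'+C\sigma(m')\quad\text{implies}\quad m\le m'+O(\sigma(m')), \tag{9}$$
and $\approx$ is transitive up to a change of constant.

Let $n_e(b)=\#\{i:e_i\le b\}$, and define $n_\varepsilon(b)$ likewise. The bounds on $v$ over $B^\pm$ give
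$$G^*_{B^-}(n_\varepsilon(b))\le G_{B^-}(n_e(b)),\qquad G_{B^+}(n_e(b))\le G^*_{B^+}(n_\varepsilon(b-T)).$$
Apply (8) with $m=0$, then (9), and use $n_\varepsilon(b-T)\le n_\varepsilon(b)$. This yields
$$n_\varepsilon(b-T)\approx n_e(b)\approx n_\varepsilon(b)\qquad\text{for every }b. \tag{10}$$
By monotonicity, the values of $n_e$ and $n_\varepsilon$ at points within $2T$ of $b$ are all related by $\approx$. If $b=e_{(m)}$, then $n_e(b-T)<m\le n_e(b)$, so these values are also $\approx m$. The same is true if $b=\varepsilon_{(m)}$.

*Step 2: the signal is proportional to the histogram.* For a given $l$ write
$$q=q_l\asymp Kl^3,\qquad D=Kl^2\sqrt{\log l},\qquad E=Kl^{3/2}\sqrt{\log l}.$$
Then $\sigma(m_l)=O(D)$, $E\le D$ and $D^2/q=O(E)$. Choose $J=J(p)\ge4$ so that $D/q$ is sufficiently small for all $l\ge2^J$. Fix such an $l$ with $m_{l+1}\le N$. By (8),
$$y(m)=y(m_l)+O(E),\qquad z(m)=z(m_l)+O(E)\qquad\text{if }|m-m_l|=O(q). \tag{11}$$

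Let $[b,b']$ be either $[e_{(m_l)},e_{(m_{l+1})}]$ or $[\varepsilon_{(m_l)},\varepsilon_{(m_{l+1})}]$, and let $L=b'-b$. By Step 1, the interval $(b,b']$ contains $q+O(D)$ errors. Each interval $(s-T,s]$ with $s\in[b,b']$ contains $O(D)$ errors. Thus $q\le CD(L/T+1)$, and our choice of $J$ gives
$$L\ge cTq/D>0. \tag{12}$$

For $A=A^\pm$ we have
$$\int_b^{b'}\big\{G_A^*(n_\varepsilon(s))-G_A(n_e(s))\big\}\,ds=\frac Nn\sum_{i\in A}\operatorname{length}\big([\varepsilon_i,\varepsilon_i+v_i)\cap[b,b']\big).$$
The length equals $v_i\mathbb 1\{b<\varepsilon_i\le b'\}$ unless $\varepsilon_i\in(b-T,b]\cup(b'-T,b']$. These exceptions contribute $O(TD)$.

Now write $v_i=\int_0^T\mathbb 1\{v_i>s\}\,ds$. Each set $\{i\in A:v_i>s\}$ is a difference of nested members of $\mathcal H$. Hence (T1) for $R^*$ gives
$$\frac Nn\sum_{i\in A}v_i\mathbb 1\{b<\varepsilon_i\le b'\}=(q+O(D))\,\bar v_A+O(TE).$$
Subtract the result for $A^-$ from that for $A^+$, and use (12):
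$$\frac1L\int_b^{b'}\big\{y(n_e(s))-z(n_\varepsilon(s))\big\}\,ds=\frac{tq}L+O(D^2/q).$$

By (11), the left side is $y(m_l)-z(m_l)+O(E)$. Put $y_l=y(m_l)/\sqrt{m_l}$ and $z_l=z(m_l)/\sqrt{m_l}$. Let starred quantities be computed from $\varepsilon$. The two choices of $[b,b']$ give
$$y_l-z_l=t\gamma_l+O(\sqrt K\,l^{-1/3})=t\gamma_l^*+O(\sqrt K\,l^{-1/3}). \tag{13}$$

*Step 3: the total signal is small.* By (12), condition (T2) applies at $J$ to both pairs. With sums taken over $l\ge2^J$, it gives
$$\Big|\sum w_ly_l\Big|\le C\sqrt K\,S_J,\qquad\Big|\sum w_l^*z_l\Big|\le C\sqrt K\,S_J^*.$$
For $l\in\Lambda_j$, (13) gives $t|\gamma_l-\gamma_l^*|\le C\sqrt K\,2^{-j/3}$, and (8) gives $|z_l|\le C\sqrt{Kj}$. Therefore $tS_J^*\le tS_J+C\sqrt K$, and by (7),
$$t\sum|w_l-w_l^*|\,|z_l|\le CK\sum_jj^{3/2}2^{-j/3}\le CK.$$

Multiply the first equality in (13) by $tw_l$ and sum over $l$. Using (7) and the preceding bounds, we obtain
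$$(tS_J)^2\le C\sqrt K\,tS_J+CK.$$
Thus $tS_J\le C\sqrt K$. The numbers $\theta_j=t\Gamma_j+\sqrt K\,2^{-j/3}$ consequently satisfy
$$\sum_{j\ge J}\theta_j^2\le CK. \tag{14}$$

*Step 4: a cluster of errors produces signal.* Consider an interval $[b,b+h]$, and put
$$M_1=\#\{i:\varepsilon_i<b\},\qquad M_2=n_\varepsilon(b+h),\qquad M=n_e\big(b+h+\max_{A^-}v_i\big).$$
Step 1 gives $M_1\approx M_2\approx M$. An observation of $A^-$ with $\varepsilon_i\le b+h$ has $R_i\le M$. An observation of $A^+$ with $R_i\le M$ has $\varepsilon_i<b$. Hence
$$y(M)\ge z(M_1)+G^*_{A^-}(M_2)-G^*_{A^-}(M_1). \tag{15}$$

Suppose that $M_1\le3N/4$. If $M_1<m_{2^J}$, then $M_2-M_1\le CK$ by Step 1. Otherwise $m_l\le M_1<m_{l+1}$ for some $l\ge2^J$. Here $m_{l+1}\le N$, because $(17/16)^4<4/3$. So $l\in\Lambda_j$ for some $j\ge J$, and (15), (8), (11) and (13) give
$$M_2-M_1\le y(m_l)-z(m_l)+CE\le C\theta_j\sqrt{K16^j}.$$

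An interval that contains one of the $\lfloor m\rfloor$ smallest errors has $M_1<m$. It follows that, for $m\le3N/4$,
$$d(m)^2\le CK^2+C\sum_{j\ge J:\ K16^j\le m}\theta_j^2K16^j.$$
Put $m=3N_\nu/2$, divide by $N_\nu$, and sum over $\nu$ with $N_\nu\ge K$. The geometric sums and (14) give the claim. $\square$

*Proof of Theorem 1.* Write $\varepsilon_i=Q(U_i)$ with iid uniform $U_i$. Enumerate the indices $\nu\ge1$ with $N_\nu\ge12K$ by $a=0,1,\dots$, starting from the smallest $N_\nu$. Then $N_\nu\ge12K2^a$. For each such $\nu$, choose a subset of $(0,2^{-\nu})$ of measure at least $\kappa_\nu^-(h)/2$ that $Q$ maps into an interval of length $h$.

A binomial variable $B$ with mean $\mu$ satisfies
$$\Pr\{B\le\mu/2-x\}\le\exp(-x),\qquad\Pr\{B>3\mu/2\}\le\exp(-\mu/12). \tag{16}$$
Apply the first bound, with $x=K+a$, to the number of $U_i$ in the chosen subset. Apply the second to the number in $(0,2^{-\nu})$. Outside an event of probability at most $4\exp(-K)$, we obtain
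$$N\kappa_\nu^-(h)\le4d(3N_\nu/2)+4(K+a)$$
for all these $\nu$. For the remaining $\nu$ we use $N\kappa_\nu^-(h)\le N_\nu$. Summation gives
$$N\sum_\nu2^\nu\kappa_\nu^-(h)^2\le CK+C\sum_{N_\nu\ge K}\frac{d(3N_\nu/2)^2}{N_\nu}.$$

The same argument applies to the upper tail. We now use Lemma 3 for both signs of the residuals. Outside one event of probability at most $8\exp(-K)$, the relations $\beta^*,\beta\in\mathcal C_K$ and $s_p(\beta-\beta^*)>h$ imply $NI_F(h)\le C_pK$. Together with Lemma 2, this proves (i).

For (ii), take $K=\lceil NI_F(h)/C_p\rceil-1$. The bound is trivial if $K<V$. Otherwise, by Lemma 2, $\beta^*$ belongs to all $\mathcal C_{K'}$ with $K'\ge K$, except with probability at most $2\exp(-K)$. In that case $\hat K\le K$ and $\hat\beta\in\mathcal C_K$. So the failure probability is at most $10\exp(-K)$, which implies (ii). $\square$

## Appendix B: Lower Bound for Mixed M-Estimators

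We prove Theorem 2(i). Constants now depend only on the law of the predictors. By boundedness and (5), it suffices to bound from below the probability that (2) has no solution for which the numbers $v_i=(\beta^*-\check\beta)^\top X_i$ lie in an interval of length $h$.

*Step 1: clusters of errors.* Consider the observations with the $m$ smallest and the $m$ largest errors, or all observations if $m\ge N/2$. Let $\bar d(m)$ be the largest number of their errors in a closed interval of length $h$. We claim that
$$M:=1+\sum_{\nu\ge0}2^{-\nu}\bar d(2^\nu)^2\quad\text{satisfies}\quad\mathbb EM\le C(1+NI_F(h)). \tag{17}$$

For $m=2^\nu\le N$, let $s=2^{-j}$ be the smaller of $1/2$ and the power of two in $[4m/N,8m/N)$. By (16), the relevant $U_i$ lie in the two tails of length $s$, except with probability at most $2\exp(-m)$.

Let $\kappa=\max\{\kappa_j^-(h),\kappa_j^+(h)\}$. Cut each tail into at most $9m$ cells of length $\kappa+1/N$, the last possibly shorter. The preimage under $Q$ of an interval of length $h$ meets at most two cells in each tail. A Chernoff bound for the largest cell count now gives
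$$\mathbb E\,\bar d(m)^2\le C\{N^2\kappa^2+(\nu+1)^2\}.$$
Each $j$ occurs a bounded number of times, and $N/m\le8\cdot2^j$. The terms with $2^\nu>N$ form a geometric series. This proves (17).

With probability at least $1/2$ we have $M\le2\mathbb EM$. Condition on such errors, and label them in increasing order. The predictors remain iid.

Let $m_0$ be the power of two in $[AM,2AM)$, where $A>16$ is a constant chosen in Step 4. By the hypothesis $1+NI_F(h)\le N/C$, we may take $m_0/N$ as small as needed once $A$ is fixed. For all powers of two $m\ge m_0$,
$$\bar d(m)\le\sqrt{Mm}<m/4. \tag{18}$$
In particular, the errors do not all lie in an interval of length $h$.

*Step 2: comparison of subgradients.* For each $j$, let $\tau_j^0$ minimize $\sum_i\psi_j(\varepsilon_i-\tau)$. Choose $a_{ij}\in\partial\psi_j(\varepsilon_i-\tau_j^0)$ with $\sum_ia_{ij}=0$, taking equal values at tied errors. Then $a_i=\sum_ja_{ij}$ is nondecreasing in $i$ and depends only on the errors.

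Suppose that (2) has a solution of the kind described above. Its optimality conditions provide $g_{ij}\in\partial\psi_j(\varepsilon_i+v_i-\tau_j)$ such that, with $g_i=\sum_jg_{ij}$,
$$\sum_ig_{ij}=0\quad\text{for all }j,\qquad\sum_ig_iX_i=0. \tag{19}$$

The residuals $e_i=\varepsilon_i+v_i$ are not all equal. Let $t_j$ be the minimizer of $\psi_j$. Then $g_{ij}(e_i-\tau_j-t_j)>0$ unless $e_i-\tau_j=t_j$. Summing gives $\sum_ig_ie_i>0$, and so $g\ne0$.

We next show that
$$\varepsilon_i+h<\varepsilon_{i'}\quad\text{implies}\quad g_i\le a_{i'}\ \text{ and }\ a_i\le g_{i'}. \tag{20}$$
Fix $j$ and consider the shifts $v_i-\tau_j+\tau_j^0$. If they are all positive, then $g_{ij}\ge a_{ij}$ for every $i$. Both vectors sum to zero, so they coincide. The same holds if the shifts are all negative. In the remaining case, all shifts have absolute value at most $h$. In each case, monotonicity of $\partial\psi_j$ gives (20) for the $j$th components. Summing over $j$ proves (20).

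*Step 3: decomposition of $g$.* Clip the entries of $a$ and $g$ to $[a_{m_0},a_{N+1-m_0}]$, and call the results $b$ and $\tilde g$. Put $f=g-\tilde g$.

Let $m_0\le m\le N-m_0$, and define $\nu$ by $2^\nu\le\min(m,N-m)<2^{\nu+1}$. A run of consecutive errors that contains index $m$ or $m+1$ and has range at most $h$ has at most $\bar d(2^{\nu+2})$ members. Otherwise it would contain a subrun through that index with $\bar d(2^{\nu+2})+1$ members. By (18) this number is at most $2^\nu$, so the subrun would lie among the $2^{\nu+2}$ smallest or largest errors, which is impossible.

Together with (20), this has two consequences. First, $f_i>0$ only if $i>N-2m_0$, and $f_i<0$ only if $i\le2m_0$. Second, for $s\in(a_m,a_{m+1})$, the sets $\{i:g_i>s\}$ and $\{i:i>m\}$ differ in at most $2\bar d(2^{\nu+2})$ places. Integrating over $s$ gives
$$\|\tilde g-b\|_1\le2\sum_{m_0\le2^\nu\le N/2}\bar d(2^{\nu+2})\,(b_{N+1-2^\nu}-b_{2^\nu}).$$
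Since $b$ is monotone, comparison with its entries on disjoint dyadic blocks gives
$$\sum_\nu2^\nu(b_{N+1-2^\nu}-b_{2^\nu})^2\le C\|b\|^2.$$
By the Cauchy–Schwarz inequality, there is an absolute constant $C_1$ such that
$$\|\tilde g-b\|_1\le C_1\sqrt M\,\|b\|. \tag{21}$$

*Step 4: predictors that contradict (19).* Let $\xi_i$ be the first coordinate of $X_i$, centered and scaled so that $|\xi_i|\le1$. Choose $c_1\in(0,1)$ such that $\operatorname{Var}\xi_i$, $\Pr\{\xi_i\ge c_1\}$ and $\Pr\{\xi_i\le-c_1\}$ are all at least $c_1$.

Put $\lambda_i=\sqrt{m_0}\,b_i/\|b\|$, with $\lambda=0$ if $b=0$. Each extreme value of $b$ is repeated at least $m_0$ times, so $|\lambda_i|\le1$. Define a product law $P'$ for the predictors as follows:

- for $i\le2m_0$, condition on $\xi_i\le-c_1$;
- for $i>N-2m_0$, condition on $\xi_i\ge c_1$;
- for the other $i$, use the density $1+\lambda_i\xi_i$ with respect to the original law.

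The relative entropy of $P'$ with respect to the original law is at most $4m_0\log(1/c_1)+\sum_i\lambda_i^2\le Cm_0$.

We have $b_i\mathbb E'\xi_i\ge c_1\lambda_ib_i$, except at conditioned indices where $b_i$ and $\xi_i$ have opposite signs. At such an index, monotonicity of $b$ gives $|b_i|\le\|b\|\sqrt{2/N}$. Therefore, when $m_0/N$ is small,
$$\mathbb E'\sum_ib_i\xi_i\ge\big(c_1\sqrt{m_0}-8m_0\sqrt{2/N}\big)\|b\|\ge\tfrac12c_1\sqrt{m_0}\,\|b\|.$$
The variance of this sum is at most $\|b\|^2$.

Let $\Omega$ be the event that all the conditioning inequalities hold and that $\sum_ib_i\xi_i\ge2C_1\sqrt M\|b\|$. If $A$ is large enough, Chebyshev's inequality gives $P'(\Omega)\ge1/2$. By the data processing inequality, $P'(\Omega)\log(1/\Pr(\Omega))$ is at most the relative entropy plus $\log2$. Hence $\Pr(\Omega)\ge\exp(-CM)$.

On $\Omega$, (21) and the signs of $f$ give
$$\sum_ig_i\xi_i\ge C_1\sqrt M\,\|b\|+c_1\|f\|_1.$$
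The right side is positive, because $b=0$ forces $f=g\ne0$. This contradicts (19). So on $\Omega$ there is no solution of the kind considered. Averaging over the errors with $M\le2\mathbb EM$ and using (17) proves Theorem 2(i). $\square$

## Appendix C: Upper Bounds for Bounded Predictors

*Proof of Theorem 2(iii).* By (D) there is $p\in(0,1/2)$ such that $\Pr\{u^\top(X-\mathbb EX)\ge2p\}\ge2p$ for all unit vectors $u$. Apply Hoeffding's inequality on a finite net of the sphere. Except with probability $C\exp(-cN)$, for every unit $u$ at least $pN$ observations satisfy $u^\top(X_i-\mathbb EX)\ge p$. On that event $s_p(\Delta)\ge2p\|\Delta\|$ for all $\Delta$. Now apply Theorem 1(ii) conditionally on the predictors, and use (5) and $I_F\le2$. $\square$

*Proof of Theorem 2(ii).* We may assume that $I_F(h)>0$ and, by reflection, that the lower tail supplies at least half of (4). Choose finitely many indices $j$ and intervals $O_j\subset(0,2^{-j})$, of lengths $\kappa_j>0$, such that $Q$ varies by at most $h$ on $O_j$ and
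$$I:=\sum_j2^j\kappa_j^2\ge I_F(h)/4.$$
Put $\omega_j=2^j\kappa_j$. Choose $\alpha_j$ in the middle third of $O_j$, in such a way that $\sum_j\omega_j\alpha_j$ is not the sum of a subset of the $\omega_j$. Then
$$\psi(t)=\sum_j\omega_j\psi^{\alpha_j}(t-Q(\alpha_j))$$
is coercive and has no flat piece, so its minimizer is unique.

The variables $g_i=\sum_j\omega_j(\alpha_j-\mathbb 1\{U_i\le\alpha_j\})$ have mean zero and belong to $\partial\psi(\varepsilon_i)$. They satisfy $|g_i|\le Z_i+\mathbb EZ_i$, where $Z_i=\sum_j\omega_j\mathbb 1\{U_i<2^{-j}\}$. We have
$$\mathbb EZ_i^2=\sum_{j,j'}\omega_j\omega_{j'}2^{-\max(j,j')}\le CI.$$
Also $\omega_j\le\min(1,\sqrt{2^jI})$, and so $Z_i\le C+[\log_2(I/U_i)]_+$. These two bounds give $\mathbb E[Z_i^2\exp(Z_i/2)]\le CI$. Write $\tilde X_i=(1,X_i)$. By Bernstein's inequality, for each fixed $\eta>0$,
$$\Pr\Big\{\Big\|\sum_ig_i\tilde X_i\Big\|>\eta NI\Big\}\le C\exp(-c_\eta NI). \tag{22}$$

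By (D) there is $c_2>0$ such that $\Pr\{|\theta^\top\tilde X|\ge2c_2\}\ge c_2$ for all unit $\theta\in\mathbb R^{k+1}$. Take a finite net of the sphere such that each unit $\theta$ has a net point $\theta_0$ with $|(\theta-\theta_0)^\top\tilde X|\le c_2$ on the support.

For a net point $\theta_0$, let $\zeta_i$ be the sum of $\omega_j$ over those $j$ for which $U_i\in O_j$ and either
$$U_i\le\alpha_j,\ \ \theta_0^\top\tilde X_i\ge2c_2,\qquad\text{or}\qquad U_i>\alpha_j,\ \ \theta_0^\top\tilde X_i\le-2c_2.$$
Then $\mathbb E\zeta_i\ge c_2I/3$ and $\mathbb E\zeta_i^2\le CI$. A sum of $N$ iid nonnegative variables falls below half its mean with probability at most $\exp\{-N(\mathbb E\zeta)^2/(8\mathbb E\zeta^2)\}$. Hence $\sum_i\zeta_i\ge c_2NI/6$ at all net points, except with probability $C\exp(-cNI)$.

Let $s>0$ satisfy $s\ge2h/c_2$. When $\varepsilon_i$ moves by $s\theta^\top\tilde X_i$, it passes each kink counted in $\zeta_i$ by at least $c_2s-h$. Consequently
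$$\sum_i\big\{\psi(\varepsilon_i+s\theta^\top\tilde X_i)-\psi(\varepsilon_i)\big\}\ge(c_2s-h)\sum_i\zeta_i-s\Big\|\sum_ig_i\tilde X_i\Big\|.$$
Take $\eta=c_2^2/24$ in (22). Outside the exceptional events, the right side is positive for all unit $\theta$ and all such $s$. Every minimizer then satisfies $\|\check\beta-\beta^*\|\le2h/c_2$. Replacing $h$ by $c_2h/2$ and using (5) completes the proof. $\square$

## References

Baraud, Y., L. Birgé, M. Sart. 2017. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae* **207** 425–517.

Bean, D., P. J. Bickel, N. El Karoui, B. Yu. 2013. Optimal M-estimation in high-dimensional regression. *Proceedings of the National Academy of Sciences* **110** 14563–14568.

Bellec, P. C., T. Koriyama. 2023. Error estimation and adaptive tuning for unregularized robust M-estimator. arXiv:2312.13257.

Bickel, P. J. 1982. On adaptive estimation. *Annals of Statistics* **10** 647–671.

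Chun, S. Y., A. Shapiro, S. Uryasev. 2011. Conditional Value-at-Risk and Average Value-at-Risk: Estimation and asymptotics. Preprint, 3 April 2011.

Compton, S., T. Schramm. 2026. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S., G. Valiant. 2025. Attainability of two-point testing rates for finite-sample location estimation. Preprint.

Devroye, L., M. Lerasle, G. Lugosi, R. I. Oliveira. 2016. Sub-Gaussian mean estimators. *Annals of Statistics* **44** 2695–2725.

Dümbgen, L. 2002. Application of local rank tests to nonparametric regression. *Journal of Nonparametric Statistics* **14** 511–537.

Feng, O. Y., Y.-C. Kao, M. Xu, R. J. Samworth. 2024. Optimal convex M-estimation via score matching. arXiv:2403.16688.

Gupta, S., J. C. H. Lee, E. Price. 2023. Finite-sample symmetric mean estimation with Fisher information rate. *Conference on Learning Theory*.

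Hájek, J. 1962. Asymptotically most powerful rank-order tests. *Annals of Mathematical Statistics* **33** 1124–1147.

Hogg, R. V., D. M. Fisher, R. H. Randles. 1975. A two-sample adaptive distribution-free test. *Journal of the American Statistical Association* **70** 656–661.

Jaeckel, L. A. 1972. Estimating regression coefficients by minimizing the dispersion of the residuals. *Annals of Mathematical Statistics* **43** 1449–1458.

Kao, Y.-C., M. Xu, C.-H. Zhang. 2024. Choosing the p in Lp loss: Adaptive rates for symmetric mean estimation. *Conference on Learning Theory*.

Lepskii, O. V. 1990. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* **35** 454–466.

Rockafellar, R. T., S. Uryasev, M. Zabarankin. 2008. Risk tuning with generalized linear regression. *Mathematics of Operations Research* **33** 712–729.

Rousseeuw, P. J., M. Hubert. 1999. Regression depth. *Journal of the American Statistical Association* **94** 388–402.

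Stone, C. J. 1975. Adaptive maximum likelihood estimators of a location parameter. *Annals of Statistics* **3** 267–284.

van der Vaart, A. W., J. A. Wellner. 1996. *Weak Convergence and Empirical Processes*. Springer, New York.
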